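\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Value of Untrusted Synthetic Data for Fair Classification:\\ Minimax Theory and Adaptive Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic observations are often added to scarce group--label cells to make a classifier fair, although the quality of the generator is rarely known. We determine what such data are worth when an Equal Opportunity constraint must hold whatever the generator does. We identify the minimax excess error, up to universal constants, for arbitrary cell sizes, arbitrary cellwise generator errors, and every convex profile describing the sensitivity of the fairness--accuracy trade-off. The result covers every hypothesis class whose VC dimension $d$ is at least $K+8$, where $K$ is the number of cells, and it uses no margin, curvature or smoothness condition. One procedure attains the bound without knowing the generator errors or the profile. For a gap of at most $\tau$ with probability $1-\delta$, its guarantee applies once each group has of order $\log(K/\delta)/\tau^2$ real positives, and this many are necessary even with exact generators. We also find the sharp worst-case cost of fitting the generators on the whole real sample. Allowing them to retain $I$ nats about the sample acts as an extra generator error $\sqrt{I/n}$ in a positive cell of size $n$, and it affects only the fairness part of the rate. Once $I\ge d$, even an exact generator cannot improve that part.
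\end{abstract}

\section{Introduction}

Equal Opportunity asks that a classifier have nearly the same true positive rate in every sensitive group (Hardt et al., 2016). The constraint weights a small group as heavily as a large one, so the scarcest cells of the sample limit what can be learned. For a class of VC dimension $d$, constrained empirical risk minimization controls the gap at the rate $\sqrt{d/n_{\min}}$, where $n_{\min}$ is the smallest relevant cell size (Woodworth et al., 2017; Agarwal et al., 2018). Woodworth et al.\ remove $d$ from the gap by a correction that uses the group at prediction time. Cotter et al.\ (2019) avoid such a correction by tuning Lagrange multipliers on validation data. Their general bound grows with the square root of the number of constraints, and it needs the training generalization error to be below the feasibility margin. Post-processing of plug-in scores has been developed by Xian and Zhao (2024), and minimax rates for two groups in nonparametric models are due to Zeng et al.\ (2024) and Hou and Zhang (2024). These results concern real data.

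A separate literature studies learning from real data together with biased auxiliary data. Weighted risk minimization trades the bias of the auxiliary sources against sampling error (Ben-David et al., 2010; Konstantinov and Lampert, 2019), and Xia and Klusowski (2026) analyze synthetic oversampling as transfer learning. Kalan et al.\ (2025) adapt to an unknown source shift in Neyman--Pearson classification, which has one constraint. When the source is poor, their constraint may be violated at the uniform convergence rate.

Ma, Zhang and Zhang (2026) connect the two subjects through cellwise augmentation, with one generator and one generator error for each group--label cell. They give conditions under which full balancing reduces the Equal Opportunity gap, and they propose a cross-validated search, ACASA, for the allocation of synthetic data. Their analysis allows the generators to be fitted on the sample that trains the classifier. It assumes bounds on the generator errors, which enter the fairness guarantees, together with margin and convexity conditions. The benchmark for ACASA is the best allocation for the given generators, and their lower bound, of order $n^{-1/2}$, does not involve the generators. This leaves the underlying question open. Given the cell sizes and generators of unknown quality, how accurate can a provably fair classifier be, and how should the synthetic data be used to obtain it?

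\subsection{Our Contributions}

We answer this question in the minimax sense, with the best fair mixture of classifiers in the class as the benchmark.

First, we give a procedure whose gap is at most $\tau$ with probability $1-\delta$, for all distributions and all generators (Theorem~\ref{thm:upper}). It does not use the group at prediction time. Generator error affects only its accuracy, and the procedure adapts to the error of every cell.

Second, we prove a matching lower bound against all procedures, including those that are told the generator errors (Theorem~\ref{thm:minimax}). The bound holds separately for each sensitivity profile, so it covers problems in which fairness is cheap as well as worst-case problems. There is no logarithmic gap.

Third, we let the generators leak $I$ nats about the real sample (Theorem~\ref{thm:leak}). With $L=\log(K^2/\delta)$, the minimax excess error over all distributions is then of order
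\[
\min\Biggl\{1,\ \Phi(p)+\frac1\tau\max_s\min\Biggl(\epsilon_{s+}+\sqrt{\frac{I+L}{n_{s+}}},\ \sqrt{\frac{d+L}{n_{s+}}}\Biggr)\Biggr\},
\]
up to an additive $4\delta$. Here $n_{s+}$ and $\epsilon_{s+}$ are the sample size and generator error for the positives of group $s$, and $\Phi(p)$ is the cost of estimating the prediction error. Reusing the sample is therefore harmless for accuracy, but it can remove the entire benefit of synthetic data for fairness.

\subsection{Organization}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:quantities} defines the two quantities that determine the rate. Section~\ref{sec:method} presents the procedure and its guarantee. Section~\ref{sec:minimax} contains the minimax results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

\paragraph{Data and classifiers.}
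There are $G\ge2$ groups and $K=2G$ cells $\mathcal C=\{s+,s-:1\le s\le G\}$. Cell $c$ has feature distribution $P_c$ on $\mathcal X$, and $P=(P_c)_{c\in\mathcal C}$. We condition on the cell counts, so the real sample consists of $n_c\ge1$ independent draws from each $P_c$. A classifier is a function $f:\mathcal X\to[0,1]$, the probability of predicting $1$, and $P_cf:=\int f\,dP_c$. Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers that contains the constant $0$ and has VC dimension $d\ge1$. To avoid questions of measurability we take it to be countable. Let $\mathcal F$ be its convex hull.

\paragraph{Evaluation criteria.}
Fix known cell weights $p_c\ge0$ with sum one, such as population proportions or balanced weights. They need not be proportional to the $n_c$. Put $\pi:=\sum_sp_{s+}$ and $\tilde p_{s\pm}:=\mp p_{s\pm}$. The error, the vector of true positive rates and the Equal Opportunity gap are
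\[
\Err(f):=\pi+\sum_c\tilde p_cP_cf,\qquad r(f):=(P_{s+}f)_{s\le G},\qquad \Delta_{\rm EO}(f):=\osc r(f),
\]
where $\osc v:=\max_sv_s-\min_sv_s$. Given $\tau\in(0,1]$, we call $f$ \emph{fair} if $\Delta_{\rm EO}(f)\le\tau$. The excess error is
\[
\mathcal E(f):=\Err(f)-\inf\{\Err(f'):f'\in\mathcal F\text{ is fair}\}.
\]

\paragraph{Cellwise generators.}
The learner also receives a distribution $Q_c$ on $\mathcal X$ for each cell. It may be the law of a generator or the empirical law of a finite synthetic sample. The generator errors are numbers $\epsilon_c\in[0,1]$, unknown to our procedure, such that
\begin{equation}\label{eq:eps}
\sup_{h\in\mathcal H}|Q_ch-P_ch|\le\epsilon_c .
\end{equation}
This follows from the condition $d_{\rm TV}(Q_c,P_c)\le\epsilon_c$ of Ma et al.\ (2026), and it can also hold for singular generators such as SMOTE. Our upper bounds need only \eqref{eq:eps}, while our lower bounds hold under the total variation condition.

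\paragraph{Notation.}
For a failure probability $\delta\in(0,1)$, set
\[
L:=\log\frac{K^2}{\delta},\qquad D:=d+K+L,\qquad \kappa_s:=1\wedge\sqrt{\frac{L}{n_{s+}}},\qquad
\|w\|_n:=\Bigl(D\sum_c\frac{w_c^2}{n_c}\Bigr)^{1/2}.
\]
We identify $\mathbb R^G$ with the vectors in $\mathbb R^{\mathcal C}$ that vanish on the negative cells. For $w\in\mathbb R^{\mathcal C}$, the box $[0,w]$ consists of the vectors $b$ with each $b_c$ between $0$ and $w_c$. The constants $c_*,C,C_0>0$ are universal.

\section{How Imbalance and Generator Error Affect the Fair Optimum}\label{sec:quantities}

\subsection{Shifts That the Data Cannot Resolve}

The generators determine the cell rates of all classifiers up to a box, and the real sample determines them up to an ellipsoid. Together they leave the set
\[
\mathcal U_0:=\Bigl\{u\in\mathbb R^{\mathcal C}:|u_c|\le\epsilon_c\text{ for all }c,\ \sum_cn_cu_c^2\le D\Bigr\}.
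\]
The support function of this intersection is the infimal convolution of the two support functions. Clipping the minimizer to $[0,w]$ gives
\begin{equation}\label{eq:Phi}
\Phi(w):=\max_{u\in\mathcal U_0}\ip wu=\min_{b\in[0,w]}\Bigl\{\sum_c\epsilon_c|b_c|+\|w-b\|_n\Bigr\}.
\end{equation}
The right-hand side has the form of the usual multi-source bound (Ben-David et al., 2010; Konstantinov and Lampert, 2019), with $b_c$ the weight on the synthetic data of cell $c$. Its first-order conditions give an oracle allocation. For a level $t\ge0$ common to all cells, the real data of cell $c$ receive weight $\min\{|w_c|,\,tn_c\epsilon_c\}$, and the synthetic data receive the rest.

A procedure that does not trust the generators must also check each true positive rate on real data. This adds a box that does not involve $d$:
\[
\mathcal U:=(\mathcal U_0\cap\mathbb R^G)+\prod_s[-\kappa_s,\kappa_s].
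\]

\subsection{Sensitivity of the Fairness--Accuracy Trade-off}

For $v\in\mathbb R^G$, let
\[
V_P(v):=\inf\{\Err(f):f\in\mathcal F,\ \osc(r(f)+v)\le\tau\}\in[0,\infty].
\]
This is the best fair error after the true positive rates have been shifted by $v$. The function $V_P$ is convex, and $\mathcal E(f)=\Err(f)-V_P(0)$. Multiplying a fair classifier by $1-\osc(v)/\tau$ shows that
\begin{equation}\label{eq:universal}
V_P(v)-V_P(0)\le\osc(v)/\tau\qquad\text{whenever }\osc v\le\tau .
\end{equation}

Many problems are far less sensitive than \eqref{eq:universal} allows. To describe them, put $\rho:=1/200$. A \emph{profile} is a convex function $\varphi:\mathbb R^G\to[0,\infty]$ such that
\begin{enumerate}
\item $\varphi(v)=\varphi(-v)=\varphi(v+m\one)$ for all $m\in\mathbb R$;
\item $\varphi(v)\le\osc(v)/\tau$ if $\osc v\le\tau\wedge\rho$, and $\varphi(v)=\infty$ if $\osc v>\rho$.
\end{enumerate}
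It defines the model
\[
\mathcal P(\varphi):=\bigl\{P:\ 1\wedge\{V_P(v)-V_P(0)\}\le\varphi(v)\text{ for all }v\bigr\}.
\]
Thus a profile restricts only small shifts. Every $P$ has its own profile, equal to $\max\{V_P(v),V_P(-v)\}-V_P(0)$ on $\{\osc v\le\rho\}$. The largest profile $\varphi_{\max}$ equals $\osc(v)/\tau$ on $\{\osc v\le\tau\wedge\rho\}$ and is infinite elsewhere. By \eqref{eq:universal}, $\mathcal P(\varphi_{\max})$ contains all distributions.

\section{Sequentially Audited Synthetic Augmentation}\label{sec:method}

\subsection{Formulation and Algorithm}

In each cell, $\lceil n_c/2\rceil$ observations form the training half, with empirical distribution $\widehat P_c$. The others are held out. The training half decides how the weight of a cell is divided between real and synthetic data. The held-out positives decide the weights of the cells.

\paragraph{Allocation within cells.}
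For $w\in\mathbb R^{\mathcal C}$ and $b\in[0,w]$, let
\[
\widehat R_{w,b}(f):=\sum_c\bigl\{(w_c-b_c)\widehat P_cf+b_cQ_cf\bigr\}.
\]
Minimizing $\widehat R_{w,b}$ is weighted empirical risk minimization on real and synthetic data, with label $1$ in the cells where $w_c<0$ and label $0$ in the others. We choose $b$ by the comparison method of Goldenshluger and Lepski (2011). With $C_0$ the constant of Lemma~\ref{lem:dev}, define
\begin{align*}
\widehat B(b)&:=\max_{a\in[0,b]}\Bigl\{\sup_{h\in\mathcal H}\Bigl|\sum_ca_c(Q_c-\widehat P_c)h\Bigr|-C_0\|a\|_n\Bigr\},\\
\widehat b(w)&\in\arg\min_{b\in[0,w]}\bigl\{\widehat B(b)+C_0\|w-b\|_n\bigr\}.
\end{align*}
Write $\widehat R_w:=\widehat R_{w,\widehat b(w)}$ and $\widehat\Err:=\pi+\widehat R_{\tilde p}$. The estimate $\widehat\Err$ is affine in $f$ and takes values in $[0,1]$.

\paragraph{Weights across cells.}
As in Agarwal et al.\ (2018) and Cotter et al.\ (2019), the cell weights are Lagrange multipliers with multiplicative updates. We drive the updates by fresh observations, as Haghtalab et al.\ (2022) do for multi-distribution learning. Each constraint runs on its own schedule, so that a scarce group does not limit the precision for the others.

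Let $m_s$ be the largest power of two with $m_s\le\lfloor n_{s+}/2\rfloor$. Let $T$ be a power of two with $T\ge\max_sm_s$ and $T\ge49L/\delta^2$. A run has $T$ rounds, and the $i$th held-out observation of cell $s+$ is released just after the fit in round $iT/m_s$. A run with target error $q$ has constraints $\Delta_j(f)\le\tau_j$, indexed by $j=0$ and by the ordered pairs of distinct groups:
\[
\begin{array}{llll}
j=0: & \Delta_0(f)=\widehat\Err(f), & \tau_0=q, & M_0=T,\\[2pt]
j=(s,s'): & \Delta_j(f)=P_{s+}f-P_{s'+}f,\quad & \tau_j=\tau,\quad & M_j=m_s\wedge m_{s'}.
\end{array}
\]
Constraint $j$ divides the rounds into $M_j$ consecutive blocks of equal length and has step size $\eta_j:=\sqrt{L/M_j}$. At the end of a block, let $\bar h$ be the average of the classifiers fitted in it. For $j=0$ the feedback is $Z=\widehat\Err(\bar h)$. For $j=(s,s')$, both groups release observations $X_s,X_{s'}$ at that time, and the feedback is $Z=\bar h(X_s)-\bar h(X_{s'})$.

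\begin{algorithm}[htbp]
\caption{Sequentially Audited Synthetic Augmentation}\label{alg}
\begin{algorithmic}[1]
\STATE If $\min_sn_{s+}<784L/\tau^2$, return the constant $0$.
\FOR{$q\in\{\delta,2\delta,\dots\}\cap(0,1]$}
\STATE Restart the release schedule and set $W_j=1$ for every $j$.
\FOR{$t=1,\dots,T$}
\STATE Set $\nu_{j,t}=\eta_jM_jW_j/T$ and $\lambda_t=\nu_{0,t}^{-1}\sum_{j=(s,s')}\nu_{j,t}(\mathbf e_s-\mathbf e_{s'})$.
\STATE Let $h_t$ minimize $\widehat R_{\tilde p+\lambda_t}$ over $\mathcal H$ to within $\delta$.
\STATE For each $j$ whose block ends at $t$, multiply $W_j$ by $\exp\{\eta_j(Z-\tau_j+3\eta_j)\}$.
\ENDFOR
\STATE Set $f_q=T^{-1}\sum_th_t$. Accept $q$ if $\max_jW_j\le e^L$.
\ENDFOR
\RETURN $\widehat f=f_q$ for the smallest accepted $q$, or the constant $0$ if none is accepted.
\end{algorithmic}
\end{algorithm}

The acceptance step is a safety test in the sense of Thomas et al.\ (2019). The main task is to show that the test is passed at the optimal value of $q$.

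\subsection{Guarantee for the Selected Classifier}

\begin{theorem}[Fairness and adaptive accuracy]\label{thm:upper}
Let $P$ be arbitrary. Let the generators be fitted in any way from the training halves and from information independent of the real sample. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies $\Delta_{\rm EO}(\widehat f)\le\tau$ and, if $\min_sn_{s+}\ge784L/\tau^2$,
\[
\Err(\widehat f)\le\sup_{v\in C\mathcal U}V_P(v)+C\,\Phi(p)+4\delta .
\]
Here $\mathcal U$ and $\Phi$ may be computed with the realized errors $\epsilon_c=\sup_h|Q_ch-P_ch|$.
\end{theorem}

The set $\mathcal U_0$ always lies in the ellipsoid, so poor generators never make this bound worse than the bound for real data alone. For exact generators $\mathcal U_0=\{0\}$, and the dimension disappears. The theorem does not require $\tau$ to exceed $\sqrt{d/n_{s+}}$.

\section{Minimax Theory of Untrusted Augmentation}\label{sec:minimax}

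A \emph{fitting rule} is a randomized map from the whole real sample to a tuple $Q=(Q_c)$. It has \emph{leakage at most $I$} if there is a probability law $\Pi$ such that $\Pr(Q\in\cdot\mid\text{sample})\le e^I\Pi(\cdot)$ for every sample. This is maximal leakage (Issa et al., 2020), a relative of the max-information of Dwork et al.\ (2015). Generators independent of the sample have $I=0$. A choice among $N$ candidates has $I\le\log N$, and $I=\infty$ imposes no restriction.

A \emph{procedure} maps the real sample, the tuple $Q$ and a random seed to any classifier, not necessarily in $\mathcal F$. It is \emph{$I$-valid} if its output is fair with probability at least $1-\delta$ for every $P$ and every fitting rule of leakage at most $I$. The minimax risk $\mathfrak R_I(\varphi)$ is the infimum of the numbers $x$ for which some $I$-valid procedure satisfies
\[
\Pr\{\mathcal E(\widehat f)>x\}\le\delta
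\]
for every $P\in\mathcal P(\varphi)$ and every rule of leakage at most $I$ with $d_{\rm TV}(Q_c,P_c)\le\epsilon_c$ for all $c$ almost surely. In this definition the procedure may depend on $\varphi$ and $(\epsilon_c)$.

\begin{assumption}\label{ass}
The parameters satisfy $d\ge K+8$, $\delta\le K^{-3}$, $\tau\le1/10$ and $\pi\in[1/4,3/4]$.
\end{assumption}

The last condition concerns the evaluation weights and holds for balanced error. The sample sizes may be arbitrarily imbalanced.

\subsection{Generators Independent of the Sample}

\begin{theorem}[Minimax risk for every profile]\label{thm:minimax}
Under Assumption~\ref{ass}, fix any class $\mathcal H$, cell sizes, generator errors and profile $\varphi$. Put
\[
\Psi(t):=1\wedge\Bigl\{\Phi(p)+\sup_{v\in t\mathcal U}\varphi(v)\Bigr\}.
\]
\begin{enumerate}
\item[(a)] In all cases, $\mathfrak R_0(\varphi)\ge c_*\Psi(c_*)$.
\item[(b)] If $\min_sn_{s+}\ge784L/\tau^2$, then $\mathfrak R_0(\varphi)\le C\Psi(C)+4\delta$. Algorithm~\ref{alg} attains this bound for all $\varphi$ and $(\epsilon_c)$ at once.
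\item[(c)] If $\min_sn_{s+}\le L/(8000\tau^2)$, then $\mathfrak R_0(\varphi)\ge1/40$, even when all $\epsilon_c=0$.
\end{enumerate}
\end{theorem}

The constants also appear inside $\Psi$ because a profile can grow arbitrarily fast. Write $R:=\max_s\{(\epsilon_{s+}\wedge\sqrt{D/n_{s+}})+\kappa_s\}$. For two groups, every profile has the form $\psi(|v_1-v_2|)$, and the fairness term of $\Psi(t)$ lies between $\psi(tR)$ and $\psi(2tR)$.

\begin{remark}[Groups share the cost of the dimension]
Suppose each group has $m\ge784L/\tau^2$ positives and generator error $\epsilon$, and $R\le\rho/(2C)$. For small shifts take $\varphi(v)=\min_aG^{-1}\sum_s|v_s-a|$, so that moving one group's rate by $x$ costs at most $|x|/G$. The Cauchy--Schwarz inequality and shifts with alternating signs show that the fairness term is of order
\[
\min\Bigl\{\epsilon,\sqrt{\frac{D}{Gm}}\Bigr\}+\sqrt{\frac Lm}.
\]
The generators improve this term only if they beat the pooled rate $\sqrt{D/(Gm)}$. A cell-by-cell comparison with $\sqrt{D/m}$ overstates the break-even error by a factor $\sqrt G$.
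\end{remark}

\subsection{Generators Fitted on the Same Sample}

\begin{theorem}[The cost of reusing the sample]\label{thm:leak}
Under Assumption~\ref{ass}, let $I\in[0,\infty]$ and
\[
\Psi_I:=1\wedge\Biggl\{\Phi(p)+\frac1\tau\max_s\min\Biggl(\epsilon_{s+}+\sqrt{\frac{I+L}{n_{s+}}},\ \sqrt{\frac D{n_{s+}}}\Biggr)\Biggr\}.
\]
The minimax risk over all distributions satisfies
\[
c_*\Psi_I\le\mathfrak R_I(\varphi_{\max})\le C\Psi_I+4\delta .
\]
Moreover, for every profile $\varphi$, and even when all $\epsilon_c=0$,
\begin{equation}\label{eq:leaklower}
\mathfrak R_I(\varphi)\ge c_*\Bigl[1\wedge\sup\Bigl\{\varphi(c_*v):\|v\|_\infty\le1,\ \sum_sn_{s+}v_s^2\le(I+L)\wedge D\Bigr\}\Bigr].
\end{equation}
\end{theorem}

For example, take exact generators and a small target excess error $x\ge8\delta$. When $I=0$, each group needs of order $L/(\tau x)^2$ real positives. When $I\ge d$, each group needs of order $(d+L)/(\tau x)^2$, as if its generator were absent.

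\begin{remark}[Why an exact generator can be useless]
It is known that data synthesized from a sample add no information to it (see, e.g., Dale et al., 2026). The mechanism in \eqref{eq:leaklower} is different, because the loss occurs when the generator equals the truth. A generator drawn from a posterior distribution fits the sample exactly as well as the truth does. A procedure that must remain fair for such a draw therefore cannot exploit the truth either. This is compatible with the same-sample guarantees of Ma et al.\ (2026), which take the bounds on the generator errors as given. By Theorem~\ref{thm:upper}, withholding half of the sample from the generators removes the obstruction.
\end{remark}

\section{Discussion}\label{sec:discussion}

Real observations play two roles in fair classification. They locate a good classifier in a $d$-dimensional class, and they verify its true positive rates. Synthetic data can take over the first role to the extent measured by $\mathcal U_0$, and ignorance of their quality costs only constants. The second role needs of order $L/\tau^2$ real positives in each group. The two roles can be separated only while the generators know little about the observations used for verification.

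The results are statistical. Algorithm~\ref{alg} returns a randomized ensemble and uses many exact weighted fits. Its allocation step is a nonconvex problem in $K$ variables, and we make no claim of computational efficiency. Theorem~\ref{thm:upper} holds for all $K$ and $\pi$, but we have proved it optimal only under Assumption~\ref{ass}. Margin conditions, or an error criterion with very rare positives, may permit faster rates. For $I>0$ we have a matching upper bound over all distributions, while the exact dependence on a general profile remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agarwal, A., Beygelzimer, A., Dud\'ik, M., Langford, J. and Wallach, H. (2018). A reductions approach to fair classification. \emph{ICML}.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F. and Vaughan, J. W. (2010). A theory of learning from different domains. \emph{Machine Learning} 79.

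Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cotter, A., Gupta, M., Jiang, H., Srebro, N., Sridharan, K., Wang, S., Woodworth, B. and You, S. (2019). Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. \emph{ICML}.

Dale, R., Rodu, J. and Baiocchi, M. (2026). Synthetic data, information, and prior knowledge: why synthetic data augmentation to boost sample doesn't work for statistical inference. arXiv:2603.18345.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics} 39.

Haghtalab, N., Jordan, M. I. and Zhao, E. (2022). On-demand sampling: learning optimally from multiple distributions. \emph{NeurIPS}.

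Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. \emph{NeurIPS}.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69.

Hou, X. and Zhang, L. (2024). Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. \emph{IEEE Transactions on Information Theory} 66.

Kalan, M. M., Deng, Y., Neugut, E. J. and Kpotufe, S. (2025). Neyman--Pearson classification under both null and alternative distributions shift. arXiv:2511.06641.

Konstantinov, N. and Lampert, C. (2019). Robust learning from untrusted sources. \emph{ICML}.

Ma, Z., Zhang, K. and Zhang, A. R. (2026). Synthetic data augmentation for fairness under data imbalance: theory and adaptive allocation. arXiv:2611.14870.

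Thomas, P. S., Castro da Silva, B., Barto, A. G., Giguere, S., Brun, Y. and Brunskill, E. (2019). Preventing undesirable behavior of intelligent machines. \emph{Science} 366.

Woodworth, B., Gunasekar, S., Ohannessian, M. I. and Srebro, N. (2017). Learning non-discriminatory predictors. \emph{COLT}.

Xia, E. and Klusowski, J. M. (2026). Classification imbalance as transfer learning. arXiv:2601.10630.

Xian, R. and Zhao, H. (2024). A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

Zeng, X., Cheng, G. and Dobriban, E. (2024). Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.
\par}

\appendix
\section{Proofs}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use two lemmas.

\begin{lemma}[Uniform deviation]\label{lem:dev}
There is a universal $C_0\ge1$ such that, with probability at least $1-\delta/4$,
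\[
\Bigl|\sum_cw_c(\widehat P_c-P_c)f\Bigr|\le C_0\|w\|_n\qquad\text{for all }w\in\mathbb R^{\mathcal C},\ f\in\mathcal F .
\]
\end{lemma}

\begin{lemma}[Adaptive allocation]\label{lem:alloc}
On the event of Lemma~\ref{lem:dev}, for any generators satisfying \eqref{eq:eps}, however they depend on the data,
\[
\Bigl|\widehat R_w(f)-\sum_cw_cP_cf\Bigr|\le3C_0\Phi(w)\qquad\text{for all }w\in\mathbb R^{\mathcal C},\ f\in\mathcal F .
\]
\end{lemma}

The constant $0$ is fair, so we may assume $\min_sn_{s+}\ge784L/\tau^2$, which gives $14\kappa_s\le\tau/2$. Since $m_s\ge n_{s+}/4$,
\begin{equation}\label{eq:eta}
\eta_{(s,s')}\le2\max(\kappa_s,\kappa_{s'})\le\tau/14,\qquad\eta_0\le\delta/7 .
\end{equation}
Condition on the training halves and the generators. Within a run, $h_t$ depends only on observations released in earlier rounds. Hence each feedback $Z$ for constraint $j$ has conditional mean $\Delta_j(\bar h)$ given those observations.

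\paragraph{Step 1: accepted runs are fair.}
Fix a run, and let $\bar Z_j$ be the average of the $M_j$ feedbacks of constraint $j$. At the end of the run, $\log W_j=\eta_jM_j(\bar Z_j-\tau_j+3\eta_j)$. Since $\eta_j^2M_j=L$, acceptance is equivalent to
\begin{equation}\label{eq:accept}
\bar Z_j\le\tau_j-2\eta_j\qquad\text{for all }j .
\end{equation}
For a pair $j$, the feedbacks lie in $[-1,1]$ and their conditional means average to $\Delta_j(f_q)$. The Azuma--Hoeffding inequality gives
\[
\Pr\{\Delta_j(f_q)>\bar Z_j+2\eta_j\}\le e^{-2\eta_j^2M_j}=e^{-2L}.
\]
There are at most $1/\delta$ runs and $K^2/4$ pairs. So with probability at least $1-\delta/4$, every accepted $f_q$ is fair. This step does not use the quality of the generators.

\paragraph{Step 2: each fit satisfies the weighted constraint.}
Suppose the event of Lemma~\ref{lem:dev} holds. Let $\bar V$ be the supremum of $V_P$ over $\max(6C_0,14)\,\mathcal U$. We may assume $\bar V<\infty$. Let $q^*$ be the smallest multiple of $\delta$ with
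\[
q^*\ge\bar V+9C_0\Phi(p)+3\delta .
\]
If $q^*>1$ the error bound is trivial, so consider the run with $q=q^*\le1$. We claim that in every round
\begin{equation}\label{eq:drift}
\sum_j\nu_{j,t}\{\Delta_j(h_t)-\tau_j+7\eta_j\}\le0 .
\end{equation}

Write $\lambda=\lambda_t$ and $\mu_j=\nu_{j,t}/\nu_{0,t}$. Choose $u\in\mathcal U_0\cap\mathbb R^G$ with $\ip\lambda u=\Phi(\lambda)$, and put $v_s:=6C_0u_s+14\kappa_s\operatorname{sign}(\lambda_s)$. By the definition of $\bar V$, some $f\in\mathcal F$ has $\Err(f)\le\bar V+\delta$ and $\osc(r(f)+v)\le\tau$. The coordinates of $\lambda$ sum to zero, so $\ip\lambda{r(f)+v}\le\tau\|\lambda\|_1/2$. That is,
\[
\ip\lambda{r(f)}+6C_0\Phi(\lambda)\le\sum_s|\lambda_s|\Bigl(\frac\tau2-14\kappa_s\Bigr)\le\sum_{j\ne0}\mu_j(\tau-7\eta_j).
\]
The last inequality uses \eqref{eq:eta}, the bound $14\kappa_s\le\tau/2$, and the fact that $|\lambda_s|$ is at most the sum of $\mu_j$ over the pairs containing $s$.

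Now apply Lemma~\ref{lem:alloc} to $h_t$ and $f$ with $w=\tilde p+\lambda$, for which $\Phi(w)\le\Phi(p)+\Phi(\lambda)$. This gives
\begin{align*}
\Err(h_t)+\ip\lambda{r(h_t)}
&\le\Err(f)+\ip\lambda{r(f)}+6C_0\{\Phi(p)+\Phi(\lambda)\}+\delta\\
&\le\bar V+6C_0\Phi(p)+2\delta+\sum_{j\neq0}\mu_j(\tau-7\eta_j).
\end{align*}
Finally, $\ip\lambda{r(h_t)}=\sum_{j\ne0}\mu_j\Delta_j(h_t)$, $\Delta_0(h_t)\le\Err(h_t)+3C_0\Phi(p)$ and $7\eta_0\le\delta$. These prove \eqref{eq:drift}.

\paragraph{Step 3: the run at $q^*$ is accepted.}
Each increment $Y=Z-\tau_j+3\eta_j$ has $|Y|\le2$ and $|\eta_jY|\le1$. Hence $e^{\eta_jY}\le1+\eta_jY+4\eta_j^2$. The conditional expected increase of $W_j$ at the end of a block is therefore at most
\[
\eta_jW_j\{\Delta_j(\bar h)-\tau_j+7\eta_j\}=\sum_{t\in\text{block}}\nu_{j,t}\{\Delta_j(h_t)-\tau_j+7\eta_j\}.
\]
The equality holds because $\Delta_j$ is affine and $W_j$ is constant during the block. For each $j$ the blocks partition the rounds. Summing over blocks and constraints and using \eqref{eq:drift}, we find that the final weights satisfy $\mathbb E\sum_jW_j\le G(G-1)+1\le K^2/4$. By Markov's inequality, $q^*$ is accepted with probability at least $1-\delta/4$.

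\paragraph{Step 4: conclusion.}
With probability at least $1-\delta$, the events of Lemma~\ref{lem:dev} and Steps 1 and 3 all hold. The output is then fair, and \eqref{eq:accept} with $j=0$ gives $\widehat\Err(\widehat f)\le q^*$. By Lemma~\ref{lem:alloc}, $\Err(\widehat f)\le\bar V+12C_0\Phi(p)+4\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Part (b) follows from Theorem~\ref{thm:upper}, the definition of $\mathcal P(\varphi)$ and the bound $\mathcal E\le1$. For the lower bounds, put
\[
\beta:=1/100,\qquad c_1:=10^{-4},\qquad k_0:=\lfloor(d-G-6)/2\rfloor .
\]
Assumption~\ref{ass} gives $k_0\ge d/8$, and also
\begin{equation}\label{eq:params}
D\le16(k_0+L),\qquad \delta\le1/64,\qquad L\le\tfrac53\log(1/\delta).
\end{equation}

\paragraph{Step 1: the hard family.}
A \emph{contrast} is a vector $\lambda\in\mathbb R^G$ whose positive part and negative part both sum to one. It satisfies $|\ip\lambda v|\le\osc v$. Let $\one_+$ and $\one_-$ be the indicators of $S_+=\{s:\lambda_s\ge0\}$ and $S_-=\{s:\lambda_s<0\}$. Let $\one_{\bar s}$ be the indicator of the side that does not contain $s$.

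The parameters of the family are a contrast $\lambda$, an integer $1\le k\le k_0$, numbers $\zeta,\alpha\in[0,\beta]$ and $\theta\ge0$ with $\theta\alpha\le\beta/4$, and a vector $u\in\mathbb R^{\mathcal C}$ with
\[
\|u\|_\infty\le\beta/6,\qquad g:=-\ip{\tilde p}u\ge0 .
\]
Write $u_+$ for the positive-cell coordinates of $u$, and put $\omega:=\tau-\ip\lambda{u_+}/2$.

For a distribution with finite support, $\Err(f)=\pi-\sum_x\gamma(x)f(x)$, where $\gamma(x):=-\sum_c\tilde p_cP_c(x)$ is the gain from predicting $1$ at $x$. Take $G+6+2k\le d$ points shattered by $\mathcal H$. For $\sigma\in\{\pm1\}^k$, define $P^\sigma$ on these points by the following table.
\begin{center}
\begin{tabular}{lll}
\toprule
Point & Masses $(P^\sigma_{s+})_{s\le G}$ & Gain $\gamma$\\
\midrule
$z_s$, $s\le G$ & $\beta(\mathbf e_s+|\lambda_s|\one_{\bar s})$ & $0$\\
$z_\pm$ & $\zeta\one_\pm$ & $0$\\
$x_\pm$ & $\beta\one+\alpha\one_\pm$ & $\theta\alpha$\\
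$\xi_i^\pm$, $i\le k$ & $(\beta\one\pm\sigma_iu_+)/(2k)$ & $\pm\sigma_ig/(2k)$\\
$x_0$ & $\one/20+\omega\one_-$ & $\le-1/20$\\
$x_1$ & the remainder & $\ge1/20$\\
\bottomrule
\end{tabular}
\end{center}
At each point of the first three rows, all negative cells have the same mass, chosen to give the stated gain. This mass is nonnegative because $\theta\alpha\le\pi\beta$. Cell $s-$ has mass $\{\pi\beta/(1-\pi)\pm\sigma_iu_{s-}\}/(2k)$ at $\xi_i^\pm$, no mass at $x_1$, and its remaining mass at $x_0$.

The first four rows have total mass $5\beta+\zeta+\alpha\le0.07$ in every positive cell, and at most $0.21$ in every negative cell. In each positive cell, $x_0$ has mass in $[0.048,0.152]$, so $x_1$ has mass at least $0.77$. Thus $\gamma(x_0)\le\frac34(0.152)-\frac14(0.79)<-\frac1{20}$ and $\gamma(x_1)\ge0.77/4$, as stated in the table.

Let $Q^0$ be the average of $P^\sigma$ over $\sigma$. Then $d_{\rm TV}(Q^0_c,P^\sigma_c)=|u_c|/2$. For any classifier $f$, define
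\begin{align*}
\corr(f,\sigma)&:=\frac1k\sum_i\sigma_i\{f(\xi_i^+)-f(\xi_i^-)\}\in[-1,1],\\
\cost(f)&:=\tfrac1{20}\{1-f(x_1)+f(x_0)\}+\theta\alpha\{1-f(x_+)\}.
\end{align*}
Note that $\cost(f)$ does not depend on $\sigma$.

\begin{lemma}[Geometry of the family]\label{lem:family}
Under $P=P^\sigma$, the following hold.
\begin{enumerate}
\item[(i)] If $\osc v\le\rho$ and $|\ip\lambda v|\le\zeta+\alpha$, then $V_P(v)-V_P(0)\le\theta(|\ip\lambda v|-\zeta)_+$.
\item[(ii)] Every classifier satisfies $\mathcal E(f)\ge\cost(f)+\frac g2\{1-\corr(f,\sigma)\}$.
\item[(iii)] If $\theta\omega\le1/20$, every classifier satisfies
\[
\cost(f)\ge\theta\Bigl[\tau-\ip\lambda{r(f)}-\zeta-\tfrac12\ip\lambda{u_+}\{1-\corr(f,\sigma)\}\Bigr].
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Matching a profile]\label{lem:profile}
Let $v\in\mathbb R^G$ satisfy $\|v\|_\infty\le c_1$, $\ip{\tilde p}v\ge0$ and $t:=\varphi(v)\wedge\rho>0$. There are parameters $\lambda,\zeta,\alpha,\theta$ with $\zeta=\ip\lambda v$ and $\theta\zeta=t/400$ such that, for $u\in\{0,-8v\}$ and all $k$ and $\sigma$, we have $P^\sigma\in\mathcal P(\varphi)$ and $\theta\omega\le1/20$.
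\end{lemma}

\begin{lemma}[Indistinguishability]\label{lem:info}\leavevmode
\begin{enumerate}
\item[(i)] Suppose $\sum_cn_cu_c^2\le(k+L)/20000$. Draw $\sigma$ uniformly and the sample from $P^\sigma$. If $\widehat f$ is any randomized function of the sample, then $\Pr\{\corr(\widehat f,\sigma)\le1/2\}>2\delta$.
\item[(ii)] Let $P$ belong to the family with $u=0$. Obtain $P'$ by moving mass $m$ between $x_0$ and $x_1$ in cell $s+$, so that both masses remain at least $1/50$. Suppose $500n_{s+}m^2\le L$. Then a $0$-valid procedure, given a sample from $P$ and the generators $Q=P$, returns a classifier that is unfair under $P'$ with probability at most $\delta^{1/3}$.
\end{enumerate}
\end{lemma}

Fix a $0$-valid procedure with output $\widehat f$. Since $\varphi$ is even, we may always replace $v$ by $-v$ to meet the sign condition of Lemma~\ref{lem:profile}. We also use the inequality $16\cdot64c_1^2\le1/20000$.

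\paragraph{Step 2: the accuracy term.}
Take any contrast, $k=k_0$, $\zeta=\beta$ and $\alpha=\theta=0$. Since $\rho\le\beta$, Lemma~\ref{lem:family}(i) shows that the family lies in $\mathcal P(\varphi)$ for every profile. Choose $u\in c_1\mathcal U_0$ with $g=c_1\Phi(p)$, and use the generators $Q^0$. By \eqref{eq:params}, Lemma~\ref{lem:info}(i) applies. With Lemma~\ref{lem:family}(ii), it shows that for some $\sigma$ we have $\mathcal E(\widehat f)\ge g/4$ with probability greater than $\delta$. Hence $\mathfrak R_0(\varphi)\ge c_1\Phi(p)/4$.

\paragraph{Step 3: shifts hidden from both data sources.}
Let $v\in c_1(\mathcal U_0\cap\mathbb R^G)$ have $t=\varphi(v)\wedge\rho>0$. Use Lemma~\ref{lem:profile} with $u=-8v$ and $k=k_0$. The generators $Q^0$ have errors at most $\epsilon_c$. By Lemma~\ref{lem:info}(i) and validity, with probability greater than $\delta$ the output is fair and has $\corr(\widehat f,\sigma)\le1/2$. On this event $\ip\lambda{r(\widehat f)}\le\tau$, and Lemma~\ref{lem:family}(iii) gives
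\begin{equation}\label{eq:cost}
\cost(\widehat f)\ge\theta\bigl[-\zeta+4\zeta\{1-\corr(\widehat f,\sigma)\}\bigr]\ge\theta\zeta=t/400 .
\end{equation}
By Lemma~\ref{lem:family}(ii), $\mathfrak R_0(\varphi)\ge t/400$.

\paragraph{Step 4: the cost of verification.}
Let $|v_s|\le c_1\kappa_s$ for all $s$, with $t=\varphi(v)\wedge\rho>0$. Use Lemma~\ref{lem:profile} with $u=0$, and take $Q=P$. For $s\in S_+$, obtain $P^{(s)}$ by moving mass $8|v_s|$ from $x_0$ to $x_1$ in cell $s+$. For $s\in S_-$, move this mass from $x_1$ to $x_0$. By Lemma~\ref{lem:info}(ii), with probability at least $1-G\delta^{1/3}\ge1/2$ the output is fair under every $P^{(s)}$.

Work on this event. If $\widehat f(x_1)-\widehat f(x_0)<1/2$, then $\cost(\widehat f)\ge1/40\ge t/400$. Otherwise, fairness under $P^{(s)}$ and $P^{(s')}$ shows that the rates under $P$ satisfy
\[
r_s(\widehat f)-r_{s'}(\widehat f)\le\tau-4\max(|v_s|,|v_{s'}|)\le\tau-2|v_s|-2|v_{s'}|,\qquad s\in S_+,\ s'\in S_- .
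\]
Averaging with weights $|\lambda_s\lambda_{s'}|$ gives $\ip\lambda{r(\widehat f)}\le\tau-2\sum_s|\lambda_sv_s|\le\tau-2\zeta$. By Lemma~\ref{lem:family}(iii), $\cost(\widehat f)\ge\theta\zeta$. Again $\mathfrak R_0(\varphi)\ge t/400$.

Every point of $(c_1/2)\mathcal U$ is the midpoint of a point of $c_1(\mathcal U_0\cap\mathbb R^G)$ and a point of $c_1\prod_s[-\kappa_s,\kappa_s]$. By convexity, $\varphi$ is at least as large at one of these two points. Steps 2--4 therefore prove (a).

\paragraph{Step 5: too few real positives.}
Suppose $8000n_{s+}\tau^2\le L$. Use the family of Step 2 with $u=0$ and $Q=P$. Obtain $P'$ by moving mass $4\tau\le0.4$ from $x_1$ to $x_0$ in cell $s+$. By Lemma~\ref{lem:info}(ii), the output is fair under both $P$ and $P'$ with probability at least $1-\delta-\delta^{1/3}>\delta$. Comparing group $s$ with any other group gives $4\tau\{\widehat f(x_1)-\widehat f(x_0)\}\le2\tau$ on this event. Hence $\mathcal E(\widehat f)\ge\cost(\widehat f)\ge1/40$, which proves (c).
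\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leak}]
Put $D_I:=(I+L)\wedge D$. By definition, $\mathfrak R_I\ge\mathfrak R_0$.

\paragraph{Step 1: a posterior draw as the generator.}
If $I<1$, the vectors in \eqref{eq:leaklower} lie in $\sqrt2\,\mathcal U$, and Theorem~\ref{thm:minimax}(a) proves \eqref{eq:leaklower}. Let $I\ge1$ and $k:=\min\{\lfloor I\rfloor,k_0\}$, so that $D_I\le16(k+L)$. Take $v$ with $\|v\|_\infty\le c_1$, $\sum_sn_{s+}v_s^2\le c_1^2D_I$ and $t=\varphi(v)\wedge\rho>0$. Use Lemma~\ref{lem:profile} with $u=-8v$.

Draw $\sigma$ uniformly and draw the sample $\mathbf X$ from $P^\sigma$. Given $\mathbf X$, draw $\sigma'$ independently from the posterior law of $\sigma$, and set $Q:=P^{\sigma'}$. On samples outside the support, define $\sigma'$ arbitrarily. This is a single fitting rule with at most $2^k$ possible outputs, so its leakage is at most $k\log2\le I$.

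Let $\widehat f$ be the output of an $I$-valid procedure on $(\mathbf X,P^{\sigma'})$. It is a randomized function of $\mathbf X$ alone, and it is fair under $P^\sigma$ with probability at least $1-\delta$. Lemma~\ref{lem:info}(i) and the calculation \eqref{eq:cost} give
\[
\Pr\{\cost(\widehat f)\ge t/400\}>\delta .
\]
This event depends only on $\sigma'$, $\mathbf X$ and the seed. The pair $(\sigma',\mathbf X)$ has the same law as $(\sigma,\mathbf X)$. So for some fixed $\sigma'$, the same inequality holds when the sample is drawn from $P^{\sigma'}$ and the generators equal $P^{\sigma'}$. These generators are exact and have no leakage. Under $P^{\sigma'}$, Lemma~\ref{lem:family}(ii) gives $\mathcal E\ge\cost$. Thus $\mathfrak R_I(\varphi)\ge t/400$, which proves \eqref{eq:leaklower}.

\paragraph{Step 2: the lower bound over all distributions.}
We have $\varphi_{\max}(v)\ge\osc(v)/\tau$ for all $v$. Apply Theorem~\ref{thm:minimax}(a) and \eqref{eq:leaklower} to vectors with one nonzero coordinate. The bound $\mathfrak R_I(\varphi_{\max})\ge c_*\Psi_I$ follows, after decreasing $c_*$, from
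\[
\min\Biggl(\epsilon_{s+}+\sqrt{\frac{I+L}{n_{s+}}},\sqrt{\frac D{n_{s+}}}\Biggr)\le\min\Biggl(\epsilon_{s+},\sqrt{\frac D{n_{s+}}}\Biggr)+\sqrt{\frac{D_I}{n_{s+}}} .
\]
The right-hand side is also at most twice the left-hand side. Let $R_I$ be its maximum over $s$.

\paragraph{Step 3: the upper bound for $I\le d$.}
Run Algorithm~\ref{alg} with $\delta e^{-I}$ in place of $\delta$. This replaces $L$ by $L+I=D_I$ and $D$ by $D+I\le2D$. The joint law of the sample and the generators is at most $e^I$ times the law under which the generators are drawn independently from $\Pi$. Hence the conclusions of Theorem~\ref{thm:upper} hold with probability at least $1-\delta$, and the procedure is $I$-valid.

If $R_I/\tau$ is below a small universal constant, the sample-size condition holds, and every shift in Theorem~\ref{thm:upper} has $\osc v\le4CR_I\le\tau$. The claim then follows from \eqref{eq:universal}. Otherwise $\Psi_I$ is bounded below by a universal constant, and $\mathcal E\le1$ suffices.

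\paragraph{Step 4: the upper bound for $I>d$.}
Now $D_I\ge D/2$, so $R':=C_0\max_s\sqrt{D/n_{s+}}\le\sqrt2C_0R_I$. If $4R'>\tau$, return $0$. Otherwise minimize $\widehat\Err$ to within $\delta$ over the $f\in\mathcal F$ whose gap on the training halves is at most $\tau-2R'$.

On the event of Lemma~\ref{lem:dev}, every empirical gap is within $2R'$ of the true gap. The output is then fair, whatever the generators are. Moreover, $(1-4R'/\tau)f$ is feasible for each fair $f\in\mathcal F$. Lemma~\ref{lem:alloc} allows any dependence of the generators on the data, and it gives $\mathcal E(\widehat f)\le6C_0\Phi(p)+4R'/\tau+\delta$.
\end{proof}

\subsection{Proof of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $n'_c=\lceil n_c/2\rceil$ and $N(w):=\sup_{h\in\mathcal H}|\sum_cw_c(\widehat P_c-P_c)h|$. This is a seminorm in $w$, and the supremum over $\mathcal F$ is the same. Fix $w$ with $\sum_cw_c^2/n'_c=1$. Then
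\[
N(w)=\sup_h\Bigl|\sum_ia_i\{h(X_i)-\mathbb Eh(X_i)\}\Bigr|,
\]
where the $X_i$ are independent and $\sum_ia_i^2=1$. Under any probability measure, the $L^2$ covering number of $\mathcal H$ at scale $x\le1$ is at most $e(d+1)(2e/x^2)^d$ (Haussler, 1995). Apply this to the measure with mass $a_i^2$ at $X_i$. Symmetrization and Dudley's entropy integral give $\mathbb EN(w)\le C\sqrt d$. The bounded differences inequality gives $\Pr\{N(w)>\mathbb EN(w)+x\}\le e^{-2x^2}$. See Boucheron et al.\ (2013) for these three tools.

The sphere $\{\sum_cw_c^2/n'_c=1\}$ has a $1/2$-net with at most $5^K$ points, and the supremum of a seminorm on the sphere is at most twice its maximum on the net. Take $2x^2=K\log5+L$. With probability at least $1-e^{-L}\ge1-\delta/4$, the supremum is at most a universal multiple of $\sqrt D$. Since $n'_c\ge n_c/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alloc}]
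Let $b$ attain the minimum in \eqref{eq:Phi}, and put $B:=\sum_c\epsilon_c|b_c|$. For $a\in[0,b]$, we have $|\sum_ca_c(Q_c-\widehat P_c)h|\le B+C_0\|a\|_n$. Hence $\widehat B(b)\le B$, and $\widehat b=\widehat b(w)$ satisfies
\[
\widehat B(\widehat b)+C_0\|w-\widehat b\|_n\le B+C_0\|w-b\|_n .
\]
Write $\widehat b=b'+a$, where $b'\in[0,w]$ has $|b'_c|=|b_c|\wedge|\widehat b_c|$. Then $a\in[0,\widehat b]$ and $|a_c|\le|w_c-b_c|$. The estimation error $\widehat R_w(f)-\sum_cw_cP_cf$ equals
\[
\sum_c\Bigl\{(w_c-\widehat b_c)(\widehat P_c-P_c)+b'_c(Q_c-P_c)+a_c(Q_c-\widehat P_c)+a_c(\widehat P_c-P_c)\Bigr\}f .
\]
The four sums are bounded in absolute value by $C_0\|w-\widehat b\|_n$, $B$, $\widehat B(\widehat b)+C_0\|a\|_n$ and $C_0\|a\|_n$. Their total is at most $2B+3C_0\|w-b\|_n\le3C_0\Phi(w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
The support is shattered, so $\mathcal F$ realizes every $[0,1]$-valued function on it. Write $\equiv$ for equality up to a multiple of $\one$, and note that $\one_-\equiv-\one_+$. The mass vector of $x_1$ is $\equiv\omega\one_+$. For any $y\in\mathbb R^G$,
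\begin{equation}\label{eq:free}
\sum_sy_s(\mathbf e_s+|\lambda_s|\one_{\bar s})\equiv y-\ip\lambda y\one_+ .
\end{equation}

(i) After adding a constant to $v$, we may assume $\|v\|_\infty\le\rho/2=\beta/4$. Put $y:=v+u_+/2$ and $f(z_s):=\frac12-y_s/\beta\in[0,1]$. Let $f=1$ at $x_1$ and at each $\xi_i^{\sigma_i}$, and let $f=0$ at $x_0$ and at each $\xi_i^{-\sigma_i}$. The points $\xi_i^\pm$ contribute $(\beta\one+u_+)/2$ to $r(f)$. By \eqref{eq:free} and the definition of $\omega$,
\[
r(f)+v\equiv\Bigl[\tau+\ip\lambda v+\zeta\{f(z_+)-f(z_-)\}+\alpha\{f(x_+)-f(x_-)\}\Bigr]\one_+ .
\]
Start from $f(x_\pm)=1$. Then $f$ minimizes the error among all classifiers, whatever its values at $z_\pm$. These values can cancel up to $\zeta$ of $\ip\lambda v$. The remainder is at most $\alpha$ in absolute value. It is cancelled by lowering one of $f(x_\pm)$, which raises the error by $\theta(|\ip\lambda v|-\zeta)_+$. The result has $\osc(r(f)+v)=\tau$. The case $v=0$ shows that $V_P(0)$ is the unconstrained minimum of the error, and (i) follows.

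(ii) Since $V_P(0)$ is the unconstrained minimum, $\mathcal E(f)=\sum_x\{\gamma(x)_+-\gamma(x)f(x)\}$, and every term is nonnegative. The terms at $x_0,x_1,x_+$ sum to at least $\cost(f)$. The terms at the points $\xi_i^\pm$ sum to $\frac g2\{1-\corr(f,\sigma)\}$.

(iii) The mass vector of each $z_s$ is orthogonal to $\lambda$, and $\ip\lambda{\one_\pm}=\pm1$. Therefore
\begin{align*}
\ip\lambda{r(f)}&=\omega\{f(x_1)-f(x_0)\}+\alpha\{f(x_+)-f(x_-)\}\\
&\qquad+\zeta\{f(z_+)-f(z_-)\}+\tfrac12\ip\lambda{u_+}\corr(f,\sigma)\\
&\ge\omega-\zeta+\tfrac12\ip\lambda{u_+}\corr(f,\sigma)-\bigl[\omega\{1-f(x_1)+f(x_0)\}+\alpha\{1-f(x_+)\}\bigr].
\end{align*}
If $\theta\omega\le1/20$, then $\theta$ times the last bracket is at most $\cost(f)$. Substituting the definition of $\omega$ gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
The set $O:=\{\varphi<t\}$ is convex and symmetric. It contains the open set $\{y:\osc y<t\tau\}$, and it does not contain $v$. So there is $\lambda\ne0$ with $\ip\lambda y\le\ip\lambda v$ for all $y\in O$. Since $O$ contains the line $\mathbb R\one$, the coordinates of $\lambda$ sum to zero, and we rescale $\lambda$ to be a contrast. Put $\zeta:=\ip\lambda v\le2c_1\le\beta$. Testing with multiples of $\one_+$ gives $\zeta\ge t\tau$.

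If $1<a<|\ip\lambda y|/\zeta$, then $y/a\notin O$. By convexity and $\varphi(0)=0$, this gives $\varphi(y)\ge a\varphi(y/a)\ge at$. Hence
\begin{equation}\label{eq:growth}
\varphi(y)\ge t|\ip\lambda y|/\zeta\qquad\text{whenever }|\ip\lambda y|>\zeta .
\end{equation}
Set $\alpha:=\beta\wedge(\zeta/t)$ and $\theta:=\beta t/(4\zeta)$. Then $\theta\alpha\le\beta/4$ and $\theta\zeta=t/400$. Both choices of $u$ have $\|u\|_\infty\le\beta/6$ and $g\ge0$. Also $\omega\le\tau+4\zeta\le5\zeta/t$, so $\theta\omega\le5\beta/4\le1/20$.

It remains to check the inequality defining $\mathcal P(\varphi)$ at shifts $y$ with $\osc y\le\rho$. If $|\ip\lambda y|\le\zeta+\alpha$, it follows from Lemma~\ref{lem:family}(i), \eqref{eq:growth} and $\theta\le t/\zeta$. Otherwise $\alpha<|\ip\lambda y|\le\rho<\beta$. Then $\alpha=\zeta/t$, and \eqref{eq:growth} gives $\varphi(y)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
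For laws $\mathbb P\ll\mathbb P'$ and any event $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\mathbb P(A)^2\le\mathbb P'(A)\{1+\chi^2(\mathbb P\,\|\,\mathbb P')\}.
\end{equation}

(i) In every cell, the points $\xi_i^\pm$ have total mass $\beta_c\ge\beta/3\ge2|u_c|$. Both $\chi^2$-divergences between $P^\sigma_c$ and $Q^0_c$ are therefore at most $2u_c^2/\beta_c\le600u_c^2$. Let $\mathbb P$ be the joint law of $\sigma$, the sample and the randomization. Let $\mathbb P_0$ be the same law with the sample drawn from $Q^0$, independently of $\sigma$. In both directions $1+\chi^2\le e^J$, where, by \eqref{eq:params},
\[
J:=600\sum_cn_cu_c^2\le\tfrac1{16}\max\{k,4\log(1/\delta)\}.
\]
Let $A=\{\corr(\widehat f,\sigma)\le1/2\}$. Under $\mathbb P_0$, the output $\widehat f$ is independent of $\sigma$. Thus $\mathbb P_0(A)\ge1/2$ by symmetry, and $\mathbb P_0(A^c)\le e^{-k/8}$ by Hoeffding's inequality.

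If $k\le4\log(1/\delta)$, then \eqref{eq:cs} gives $\mathbb P(A)\ge\delta^{1/4}/4>2\delta$, because $\delta\le1/64$. Otherwise $k>16$, and \eqref{eq:cs} gives $\mathbb P(A^c)\le e^{-k/32}<0.61$. Again $\mathbb P(A)>2\delta$.

(ii) We have $\chi^2(P_{s+}\|P'_{s+})\le100m^2$. For the laws of the whole sample, $1+\chi^2\le e^{L/5}\le\delta^{-1/3}$ by \eqref{eq:params}. Keep the generators fixed at $P$, and let $A$ be the event that the output is unfair under $P'$. By validity, $A$ has probability at most $\delta$ when the sample comes from $P'$. By \eqref{eq:cs}, it has probability at most $\delta^{1/3}$ when the sample comes from $P$.
\end{proof}

\end{document}
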